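# The Dimension of Counting: Sharp Limits for MaxSketch over All Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxSketch estimates the number of distinct objects in a stream of embeddings by averaging a few maxima of Gaussian projections. Tsikouras, Caramanis and Tzamos proved that it is accurate when the embeddings cluster tightly around nearly orthogonal centers. For $N$ objects, their hypothesis requires dimension roughly $\log^3 N$. We determine what the best possible encoder can achieve. For fixed $\varepsilon$, counting every stream over $N$ objects within a factor $1+\varepsilon$ has a sharp dimension threshold at
$$d^\star=\frac{\log^2 N}{2\log(1+\varepsilon)}.$$
Below the threshold, every encoder fails with probability bounded away from zero, for every number of projections and every monotone readout. Above it, random centers succeed with $O(\varepsilon^{-2}\log(2/\delta))$ projections. We also show that accurate counting forces clustering, in any dimension. For all but a polynomially small fraction of the objects, the squared cluster diameter must be $O(1/\log N)$, and almost all correlations between clusters must be $O(1/\sqrt{\log N})$. Both rates are optimal.

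## 1 Introduction

Counting distinct objects from noisy observations has two stages. An encoder turns each observation into a vector, and a sketch turns the stream of vectors into a count. Tsikouras, Caramanis and Tzamos [15] gave a simple second stage, MaxSketch. It records the largest projection of the stream along each of $m$ Gaussian directions, averages these maxima, and applies a monotone readout.

Their theorem demands a lot from the first stage. In a stream of length $n$, observations must lie within squared distance $\eta=O(\varepsilon^2/\log^2 n)$ of their centers. Distinct centers must have inner products at most $\rho=O(\varepsilon/\log n)$ in absolute value. An encoder trained only to count is not obliged to produce this geometry, and it might find a more economical one. This leads to the question we study:

*If the encoder is arbitrary, how many dimensions does MaxSketch need, and what must the embeddings look like?*

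### 1.1 A geometric obstruction

Place $N$ random points on the unit sphere in $\mathbb R^d$. A cap containing $k$ of them fits in a ball of radius about $1-\log(N/k)/d$. The expected maximum projection of $k$ points is about $\sqrt{2\log k}$ times their radius. The points of the cap are therefore undercounted by a factor of about
$$\exp\big(2\log k\,\log(N/k)/d\big).$$
This factor is largest at $k=\sqrt N$, where it equals $1+\varepsilon$ exactly when $d=d^\star$. We prove that no encoder avoids this loss, and that random points have no worse subsets.

### 1.2 Theoretical guarantees

**Informal Theorem 4.6 (Dimension threshold).** The least dimension in which some encoder lets MaxSketch count all streams over $N$ objects, within a factor $1+\varepsilon$ and with arbitrarily high confidence, is $(1+o(1))\log^2N/(2\log(1+\varepsilon))$.

Equivalently, $d$ dimensions accommodate $\exp\big((1+o(1))\sqrt{2d\log(1+\varepsilon)}\big)$ objects. The guarantee of [15] reaches only $\exp(\widetilde O(d^{1/3}))$.

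### 1.3 What count-only supervision forces

The authors of [15] single out the problem of whether count supervision provably induces clusterable embeddings. We answer it for encoders that count accurately on every stream.

**Informal Theorem 4.8 (Counting forces clustering).** After centering and normalizing, every such encoder is clusterable on almost all objects and almost all pairs, with $\eta=O(1/\log N)$ and $\rho=O(1/\sqrt{\log N})$.

In their dependence on $N$, these rates are the square roots of those assumed in [15]. Counting forces nothing stronger.

### 1.4 Contributions

- **A lower bound for all encoders**, with the sharp leading constant. It holds for any number of projections, even when the readout is fitted after the projections are drawn.
- **A matching construction**, which works in dimensions where the separation hypothesis of [15] cannot hold.
- **A converse to the clusterability assumption**, with optimal rates.

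### 1.5 Related work

**Robust distinct counting.** Counting with near-duplicates was studied in [4, 18]. The closest work is [15]. Its lower bound concerns the number of projections for orthogonal centers, and it places no restriction on the encoder. Its upper bound, applied to random centers with $n=N$, gives $d=O(\varepsilon^{-2}\log^3N)$. We know of no better bound.

**Geometry of representations.** Neural collapse has been observed and analyzed under class labels [13, 19], whereas our hypothesis involves only counts. Dimension bounds are known for sum-pooled set functions [17] and for retrieval [2]. Neither concerns the MaxSketch statistic.

**Gaussian maxima.** Chatterjee [3] and Ding, Eldan and Zhai [5] showed that nearly extremal or superconcentrated Gaussian fields contain many nearly orthogonal points. We must first derive extremality from counting, and we need it to additive precision $O(1/\sqrt{\log N})$. Mulgund [11] proved that the regular simplex maximizes the expected maximum among $k$ unit vectors. Our sharp constant requires a comparison in dimension much smaller than $k$.

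We borrow three ideas. Using Ehrhard's inequality to control lower deviations is due to Kwapień [9] and Paouris and Valettas [12]. Our hard streams are drawn from a Gaussian posterior, as in stochastic localization [7, 8]. Our uniform lower bound on widths follows the pattern of Talagrand's concentration argument for convex functions [14].

## 2 Problem Setting

Fix $\varepsilon\in(0,1/2]$ and $\alpha\in(0,1]$. There are $N$ objects, and streams have length at most $n=\lfloor N^\alpha\rfloor$. Logarithms are natural. Write
$$K=1+\varepsilon,\qquad H=\log N,\qquad a=\min\{\alpha,1/2\},\qquad d^\star=\frac{2a(1-a)H^2}{\log K}.$$
The introduction described the case $\alpha=1$.

An *encoder* assigns to each object $i$ a nonempty set $V_i\subset\mathbb R^d$ of *views*. Views need not be unit vectors. A stream $X$ is a sequence of views, each belonging to a specified object, and $k(X)$ is the number of objects that occur. Given independent $w_1,\dots,w_m\sim\mathcal N(0,I_d)$, MaxSketch computes
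$$S(X)=\frac1m\sum_{j=1}^m\max_{x\in X}\langle w_j,x\rangle .$$

**Definition 2.1 (Countable encoder).** An encoder is *$(\varepsilon,\delta)$-countable* if there are an integer $m$ and a nondecreasing readout $f$, which may depend on $w_1,\dots,w_m$, such that every stream $X$ of length $n$ with $k(X)\ge2$ satisfies
$$\Pr\big[k(X)\le f(S(X))\le Kk(X)\big]\ge1-\delta .$$

Repeating an entry does not change $S$, so the guarantee extends to shorter streams. Translating, rescaling and appending zero coordinates all preserve countability.

As in [15], a stream of unit vectors is *$(\eta,\rho)$-clusterable* if each object has a unit center within squared distance $\eta$ of its observations, and distinct centers have inner products in $[-\rho,\rho]$.

All asymptotics are for $N\to\infty$. Unless called absolute, the positive constants $c,C$ may depend on the fixed parameters $\alpha,\beta,\gamma,\varepsilon$. They never depend on $N,d,m,\delta$ or the encoder.

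## 3 MaxSketch as a Gaussian Width

For a standard Gaussian vector $w$, put
$$M(X)=\max_{x\in X}\langle w,x\rangle,\qquad W(X)=\mathbb E M(X)=\mathbb E S(X).$$
The *width* $W$ is translation invariant. Let $Z$ denote a standard normal variable, and let $\bar\Phi=1-\Phi$ be its tail. Define $L_k=\sqrt{2\log k}$, and define $b_k$ by $\bar\Phi(b_k)=1/k$. For $k\ge7$ we have $1\le b_k\le L_k$, and $L_k-b_k\to0$.

We use $\bar\Phi(s)\asymp e^{-s^2/2}/s$ for $s\ge1$, and $\bar\Phi(s+u)\le\bar\Phi(s)e^{-su}$ for $s,u\ge0$. If $X$ has at most $jk$ points, all in the unit ball, a union bound gives
$$\Pr[M(X)\ge b_k+u/b_k]\le je^{-u}\quad(u\ge0),\qquad W(X)\le b_k+j/b_k. \tag{1}$$

## 4 Theoretical Guarantees

We first study sets that nearly attain (1). We then show that every countable encoder contains such sets, and finally we estimate the widths of all subsets of a random code. All proofs are in the appendix.

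### 4.1 Gaussian maxima near the union bound

Here $\|\cdot\|_{\psi_1}$ is the subexponential norm, and the constants are absolute.

**Lemma 4.1 (Superconcentration).** Let $k\ge7$ and $q\ge1$, and let $X$ consist of at most $2k$ points in the unit ball. Suppose that $\Pr[M(X)\ge b_k-q/b_k]\ge e^{-q}$, or that $W(X)\ge b_k-q/b_k$. Then $\|M(X)-b_k\|_{\psi_1}\le Cq/b_k$.

**Lemma 4.2 (Spread sets are wide).** Let $k\ge7$ and $\lambda\ge8\log k$, and let $\nu$ be a finitely supported distribution on the unit ball. Suppose every closed ball of squared radius $1-u$, for $0<u\le1$, has mass at most $\max\{e^{-\lambda u},1/k\}$. Then some set $A$ of at most $k$ points of the support satisfies
$$\|M(A)-b_k\|_{\psi_1}\le C\big(1+\lambda^{-1}\log^2k\big)/b_k .$$

### 4.2 Consequences of counting

In this subsection the encoder is $(\varepsilon,\delta)$-countable with $\delta\le1/8$, and streams have length less than $n$.

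**Lemma 4.3 (Comparison).** Let $k\ge2$, $k(X)\le k$ and $k(X')>Kk$. Then $\Pr[S(X')\le S(X)]\le2\delta$. Moreover, for all $v\in\mathbb R^d$ and $s\in\mathbb R$,
$$W(X')\ge s-4\,\mathbb E\big(s-M(X-v)\big)_+ .$$

Call a stream *$k$-full* if it lies in the unit ball, has length at most $2k$, and contains more than $Kk$ objects.

**Lemma 4.4 (Core).** Fix $\beta\in(0,\alpha/10]$. Let $P$ consist of one view of each of $N'$ objects, with $N'$ sufficiently large. After a translation and rescaling, the unit ball contains at least $N'^{1-2\beta}$ points of $P$, and the following hold whenever $7\le k\le N'^{1-3\beta}$ and $2k<n$.

1. Some set $A_k$ of at most $k$ of these points has $\mathbb E|M(A_k)-b_k|\le C/b_k$.
2. Every stream $X'$ with $k(X')>Kk$ has $W(X')\ge b_k-C/b_k$.
3. Every $k$-full stream $X'$ has $\|M(X')-b_k\|_{\psi_1}\le C/b_k$.
4. If $X'$ is $k$-full, and $X$ lies in the unit ball, has length at most $2k$ and has $k(X)\le k$, then $W(X)\le W(X')+C\sqrt\delta/b_k$.

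### 4.3 Subsets of a random code

**Lemma 4.5 (Uniform width estimate).** Fix $\gamma\in(0,1)$ and let $d=\lceil(1+\gamma)d^\star\rceil$. Let $\omega_k$ be the expected width of $k$ independent uniform points of $\mathbb S^{d-1}$. The following hold uniformly for $\exp(H^{1/5})\le k\le n$.

1. We have $\omega_k\ge b_k-C/b_k$ with $C$ absolute, and $\omega_{k+1}-\omega_k\ge(1-o(1))/(kL_k)$.
2. Draw $N$ independent uniform points. With probability $1-o(1)$, for all these $k$, every $k$-subset $A$ satisfies
$$-\frac{2\log k\,\log(N/k)}{d}-o(1)\ \le\ L_k\big(W(A)-\omega_k\big)\ \le\ o(1).$$

### 4.4 Main dimension theorem

**Theorem 4.6 (Dimension threshold).** Fix $\gamma\in(0,1)$. There is $\delta_0=\delta_0(\alpha,\varepsilon,\gamma)>0$ such that the following hold for all large $N$.

**(a)** If $d\le(1-\gamma)d^\star$, no encoder in $\mathbb R^d$ is $(\varepsilon,\delta_0)$-countable.

**(b)** If $d\ge(1+\gamma)d^\star$, draw centers $x_1,\dots,x_N$ independently and uniformly from the unit sphere of a subspace of dimension $\lceil(1+\gamma)d^\star\rceil$. With probability $1-o(1)$ there is a nondecreasing $f$ with the following property. Let $X=(\tilde x_1,\dots,\tilde x_n)$ be any stream of observations of objects $i_1,\dots,i_n$ such that $k(X)\ge2$ and
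$$\mathbb E\max_j|\langle w,\tilde x_j-x_{i_j}\rangle|\le\frac{c\gamma\varepsilon}{\sqrt{\log n}}. \tag{2}$$
For every $\delta\in(0,1)$ and $m\ge C(\gamma\varepsilon)^{-2}\log(2/\delta)$, we have $k(X)\le f(S(X))\le Kk(X)$ with probability at least $1-\delta$. Here $c,C$ are absolute.

**Remark 4.7 (Comparison with the earlier guarantee).** Condition (2) holds whenever every observation is within squared distance $c'\gamma^2\varepsilon^2/\log^2n$ of its center. For fixed $\gamma$, part (b) therefore keeps the noise tolerance and the projection count of [15], up to constants.

The separation hypothesis of [15] fails badly in this dimension. Take $n=N$, $d=\lceil(1+\gamma)d^\star\rceil$ and $\rho\le\varepsilon/(2\log n)$, so that $\rho^2d\le1/2$. The Gram matrix $G$ of $k$ centers obeying that hypothesis satisfies $k^2/d\le\|G\|_F^2\le k+k^2\rho^2$. Hence $k\le2d=O(\log^2N)$, while part (b) counts up to $N$. By Alon's rank bound [1], $N$ such centers require $d=\Omega(\log^3N/\log\log N)$.

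### 4.5 From counting to clusterability

**Theorem 4.8 (Counting forces clustering).** Fix $\gamma\in(0,1)$. There are $C,\delta_0>0$ such that, for large $N$, every $(\varepsilon,\delta_0)$-countable encoder in any dimension has the following form. After a translation, a rescaling, and the removal of at most $N^\gamma$ objects:

**(a)** every view $x$ satisfies $1-C/\log N\le\|x\|^2\le1$;

**(b)** any two views $x,x'$ of one object satisfy $\|x-x'\|^2\le C/\log N$;

**(c)** for every unit vector $e$, at most $N^\gamma$ objects have a view $x$ with $|\langle x,e\rangle|>C/\sqrt{\log N}$.

Normalize the views and take one view of each object as its center. A union bound over objects and pairs gives the following.

**Corollary 4.9.** Choose $o(N^{(1-\gamma)/2})$ objects uniformly at random. With probability $1-o(1)$, every stream on these objects is $\big(O(1/\log N),O(1/\sqrt{\log N})\big)$-clusterable after the above translation and normalization to unit length.

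**Proposition 4.10 (The rates are optimal).** There are encoders with unit-length views that are $(\varepsilon,\delta)$-countable for every $\delta>0$, for which the bound in (b) cannot be replaced by $o(1/\log N)$, and the bound in (c) cannot be replaced by $o(1/\sqrt{\log N})$.

## 5 Limitations

The results are asymptotic, with $\varepsilon$ fixed, and the failure probability $\delta_0$ depends on the slack $\gamma$. They concern Gaussian projections and monotone readouts of $S(X)$, the setting analyzed in [15]. They do not cover learned projections or networks that read the registers separately. Countability requires accuracy on each stream, which is stronger than accuracy on average over one training distribution. Theorem 4.8 describes the encoders that meet this objective, but does not show that training finds one.

## 6 Conclusion

The best encoder for MaxSketch needs $(1+o(1))d^\star$ dimensions, and random centers attain this bound. Clusterability, introduced as a sufficient condition, is also necessary at weaker rates that we have determined. Two questions remain. The first is whether learned projections can work in dimension $o(\log^2N)$. The second is whether the threshold keeps its constant for a fixed failure probability such as $1/3$.

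## References

1. N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 2003.
2. K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
3. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
4. D. Chen, Q. Zhang. Streaming algorithms for robust distinct elements. *SIGMOD*, 2016.
5. J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability*, 2015.
6. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 1983.
7. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.
8. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
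9. S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
10. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
11. A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
12. G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 2018.
13. V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
14. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 1995.
15. N. Tsikouras, C. Caramanis, C. Tzamos. MaxSketch: robust distinct counting in streams via random projections. arXiv:2605.15571, 2026.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
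17. E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.
18. Q. Zhang. Robust statistical analysis on streaming data with near-duplicates in general metric spaces. *PODS*, 2025.
19. Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

# Appendix A: Proofs

## A.1 Preliminaries and technical lemmas

We use the Efron–Stein inequality, the Slepian, Sudakov–Fernique and Bernstein inequalities [16], and the following three results.

- **(F1)** [6, 9] A finite convex function of a Gaussian vector has the law of $\varphi(Z)$ for some convex nondecreasing $\varphi$. In particular, if it is at least $s$ with probability at least $1/2$, its mean is at least $s$.
- **(F2)** [10, Theorem 2.4] If $\mathcal G\subset(\mathbb S^{d-1})^k$ has measure at least $1/2$, a uniform point is at Euclidean distance at least $R$ from $\mathcal G$ with probability at most $e^{-(d-2)R^2/2}$.
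- **(F3)** [15, Lemma B.4] Let $\mu_k$ be the expected maximum of $k$ independent standard normals. For $k\ge2$, we have $\mu_{\lceil Kk\rceil}-\mu_k\ge c\varepsilon/\sqrt{\log k}$, with $c$ absolute.

We write $b=b_k$ and $L=L_k$ when $k$ is clear.

**Proof of Lemma 4.1.** Under the second hypothesis, (1) gives $\mathbb E(b-M)_+\le3q/b$. The first hypothesis then holds with $6q$ in place of $q$, by Markov's inequality. So assume the first.

Represent $M$ as $\varphi(Z)$ using (F1). For $z\ge0$ we have $\bar\Phi(z)\ge e^{-z^2-2}$, so (1) gives $\varphi(z)\le b+(z^2+3)/b$. At $z_0=\sqrt{2q}$ we have $\bar\Phi(z_0)<e^{-q}$, so $\varphi(z_0)\ge b-q/b$. The chord of $\varphi$ over $[z_0,2z_0]$ therefore has slope at most $12q/(bz_0)$. By convexity,
$$\varphi(z)\ge b-\frac qb-\frac{12q(z_0-z)}{bz_0}\qquad(z\le z_0).$$
Together with monotonicity, these bounds give $|\varphi(z)-b|\le Cq(1+z^2)/b$ for all $z$. ∎

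**Proof of Lemma 4.2.** The ball $\{\|x\|^2\le1-1/\lambda\}$ has mass at most $1/e$. Condition $\nu$ on its complement, which at most doubles probabilities. Draw $k$ independent points, and let $\hat x_i$ be their normalizations.

Suppose $e$ is a unit vector and $\langle\hat x_i,e\rangle\ge u>0$. Then $\langle x_i,e\rangle\ge u/\sqrt2$, so $x_i$ is within squared distance $1-u^2/2$ of $ue/\sqrt2$. Thus $R=\langle\hat x_1,\hat x_2\rangle$ satisfies
$$\Pr[R\ge u]\le2e^{-\lambda u^2/2}\qquad\text{for }0<u\le u_0:=\sqrt{2\log k/\lambda}\le1/2 .$$
In particular $\Pr[R>u_0]\le2/k$. Using $b^2R_+\le b^4/\lambda+\lambda R_+^2/4$ and integrating the tail gives
$$\mathbb E\big[e^{b^2R_+}\mathbf 1_{R\le u_0}\big]\le3e^{b^4/\lambda}.$$

Two standard normals with correlation $R\le1/2$ both exceed $b$ with probability at most $Ck^{-2}e^{b^2R_+}$. For $R<0$ this is Slepian's inequality. For $R\ge0$, replace the exponent of the joint density by its tangent plane at $(b,b)$. This bounds the probability by $Cb^{-2}e^{-b^2/(1+R)}$, which suffices.

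Let $Q=\#\{i:\langle w,\hat x_i\rangle\ge b\}$. Over the sample and $w$, we have $\mathbb EQ=1$ and
$$\mathbb EQ^2\le1+k^2\Big(\frac2k\cdot\frac1k+\frac{C}{k^2}e^{b^4/\lambda}\Big).$$
Hence some fixed sample $A$ has $\Pr_w[Q\ge1]\ge ce^{-b^4/\lambda}$. When $Q\ge1$ we have $M(A)\ge b(1-1/\lambda)$. Apply Lemma 4.1 with $q=C(1+b^4/\lambda)$. ∎

**Proof of Lemma 4.3.** Adding a view can only increase $S$, so we may assume $k(X)\ge2$. If the readout succeeds on both streams, then $f(S(X))\le Kk<f(S(X'))$. This proves the first claim.

Put $\zeta=\mathbb E(s-M(X-v))_+$. Convexity gives $\mathbb E(s-S(X-v))_+\le\zeta$, so $S(X-v)\ge s-4\zeta$ with probability at least $3/4$. Translation shifts both statistics equally, so $S(X'-v)\ge s-4\zeta$ with probability at least $1/2$. This statistic is a convex function of the projections with mean $W(X')$. Apply (F1). ∎

We record a special case. Since $\mathbb E(1/4-|Z|)_+\le1/40$, taking $s=s_0+\|y\|/8$ shows that
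$$\mathbb E\Big|M(X-v)-s_0-\tfrac12|\langle w,y\rangle|\Big|\le\zeta\quad\Longrightarrow\quad W(X')\ge s_0+\frac{\|y\|}{15}-4\zeta. \tag{3}$$

**Proof of Lemma 4.4.** In this proof write $H=\log N'$, and set $h_*=\beta H$. Let $r(h)$ be the least radius of a closed ball containing at least $e^h$ points of $P$, counted with multiplicity. The function $r$ is nondecreasing and left-continuous. We show that it is almost constant.

**Step 1: A crude bound.** Lemma 4.3 shows that the points do not all coincide, so $r(H)>0$. Choose $x,x'\in P$ at distance at least $r(H)$. Apply (3) to $X=(x,x')$, centered at its midpoint, and to four points $X'$ in a ball of radius $r(h_*)$. This gives $r(H)/15\le W(X')\le2r(h_*)$. Therefore
$$D(h):=\log\big(r(h)^2/r(h_*)^2\big)\in[0,7]\qquad(h_*\le h\le H).$$
Let $Q=\max\{1,\ \sup_{H/2\le h\le H}(H-h)D(h)\}$.

**Step 2: Selecting a spread set.** Given $h\in[H/2,H)$, put $T=(H-h)/2$ and $\lambda=T^2/(2Q)$. Let $h_0$ minimize $D(h')-h'/\lambda$ over $h'\in[h_*,h+T]$. Since $D\ge0$ and $D(h+T)\le Q/T<T/\lambda$, we have $h_0>h$.

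Normalize a ball attaining $r(h_0)$ to be the unit ball, and let $\nu$ be uniform on the points of $P$ in it. Suppose a ball of squared radius $1-u$ contains $e^{h'}$ points, with $h'\ge h_*$. Then $h'<h_0$ and $D(h')\le D(h_0)-u$. Minimality gives $h_0-h'\ge\lambda u$. Every ball of squared radius $1-u$ thus has $\nu$-mass at most
$$\max\{e^{-\lambda u},e^{h_*-h}\}. \tag{4}$$

**Step 3: $Q$ is bounded.** Let $\kappa\le\min\{\beta,10^{-3}\}$ be a positive constant chosen below, and suppose $Q\ge56/\kappa$. Choose $h$ with $(H-h)D(h)\ge Q/2$, and apply Step 2. Then $Q/(4T)\le D(h)\le7$, so $\kappa T\ge2$ and $\lambda\ge T/56$.

The integer $k=\lceil e^{\kappa T}\rceil$ satisfies $k\ge7$, $8\log k\le\lambda$ and $2k\le e^{h_*}\le e^{h-h_*}$. By (4), Lemma 4.2 applies. Use Lemma 4.3 to compare the resulting set with $2k$ points in a ball attaining $r(h_*)$. That ball has normalized radius at most $e^{-D(h)/2}$, so (1) gives
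$$e^{-D(h)/2}(b+2/b)\ge b-C(1+\lambda^{-1}\log^2k)/b .$$
Since $D(h)\le7$, there is an absolute $C_1$ with
$$\frac{Q}{4T}\le D(h)\le C_1\Big(\frac1{\kappa T}+\frac{\kappa Q}{T}\Big).$$
Taking $\kappa\le1/(8C_1)$ gives $Q\le8C_1/\kappa$. So $Q$ is bounded in terms of $\beta$.

**Step 4: The core.** Apply Step 2 with $h=(1-2\beta)H$. Now $\lambda\ge cH^2$, and the unit ball contains at least $N'^{1-2\beta}$ points. For $k\le N'^{1-3\beta}$, (4) and Lemma 4.2 give item 1. Lemma 4.3 then gives item 2, and Lemma 4.1 gives item 3. For item 4, Lemma 4.3 and Cauchy–Schwarz give
$$W(X)-W(X')\le\mathbb E\big(S(X)-S(X')\big)_+\le\sqrt{2\delta}\,\big(\|(M(X)-b)_+\|_2+\|M(X')-b\|_2\big).$$
Both norms are at most $C/b$, by (1) and item 3. ∎

**Sampled streams.** Work in the normalization of Lemma 4.4 with $N'=N$. Given a distribution $\nu$ on views in the unit ball, let $X_\ell$ consist of $\lceil e^\ell\rceil$ independent samples, and put $U(\ell)=\mathbb EW(X_\ell)$. We only use $cH\le\ell\le(a-\beta)H$.

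Suppose that $k(X_\ell)\ge(1-o(1))e^\ell$ with probability $1-N^{-c}$. On this event $X_\ell$ is $\lceil e^\ell/2\rceil$-full. The complementary event is negligible, because all widths lie in $[0,\sqrt{2H}]$. Item 3 therefore gives
$$U(\ell)=\sqrt{2\ell}+o(1),\qquad\Pr\big[M(X_\ell)\le\sqrt{2\ell}-\tfrac12\big]=o(1). \tag{5}$$

## A.2 Proof of Theorem 4.6(a)

Suppose an encoder is $(\varepsilon,\delta)$-countable with $\delta\le1/8$. By padding, assume $d=\lfloor(1-\gamma)d^\star\rfloor$. For a small constant $\beta\le a/10$, put
$$\ell_1=(a-2\beta)H,\qquad\ell_2=(a-\beta)H,\qquad t=2(1-a-3\beta)H .$$
If $\beta$ is small enough, then $\lim t\ell_1/d>\log K$. Fix positive constants $\kappa<\log2$ and $\sigma$ with
$$\log K<\kappa<\sigma^2/2<\lim t\ell_1/d .$$
Apply Lemma 4.4 to one view of every object. Let $\nu$ be uniform on the $N_0\ge N^{1-2\beta}$ chosen views in the unit ball.

**Step 1: The hard streams.** Draw $x\sim\nu$ and $z\sim\mathcal N(0,I_d)$, and set $Y=\sqrt t\,x+z$. Let $\nu_Y$ be the posterior distribution of the object given $Y$. Let $X'_\ell$ consist of $\lceil e^\ell\rceil$ samples from $\nu_Y$, independent given $Y$, and put $\widetilde U(\ell)=\mathbb EW(X'_\ell)$.

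These streams have few repetitions. If $\phi$ and $\pi$ are the densities of $z$ and $Y$, then
$$\nu_Y(x)=\frac1{N_0}\exp\Big(\frac{t\|x\|^2}2+\sqrt t\langle z,x\rangle\Big)\frac{\phi(Y)}{\pi(Y)} .$$
With probability $1-N^{-c}$ we have both $\sqrt t\langle z,x\rangle\le\beta H/2$ and $\phi(Y)/\pi(Y)\le N^{\beta/2}$. The second bound is Markov's inequality, since the ratio has mean one. On this event $\nu_Y(x)\le N^{-a}$.

Each entry of $X'_\ell$ has the same joint law with $Y$ as $x$ does. For $\ell\le\ell_2$, its object is therefore repeated with probability at most $N^{-c}$. By Markov's inequality, $k(X'_\ell)\ge(1-o(1))e^\ell$ with probability $1-N^{-c}$, after decreasing $c$. The same holds for $X_\ell$, because $1/N_0\le N^{-a}$.

**Step 2: Counting limits the loss of width.** Let $\ell\in[\ell_1,\ell_2]$. With probability $1-N^{-c}$, the stream $X'_\ell$ is $\lceil e^{\ell-\kappa}\rceil$-full. Item 4 of Lemma 4.4 gives
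$$U(\ell-\kappa)\le\widetilde U(\ell)+(C\sqrt\delta+o(1))/\sqrt H .$$
Put $I=[\sqrt{2\ell_1}+1,\sqrt{2\ell_2}-1]$, so that $|I|\asymp\sqrt H$. Integrating and using (5),
$$\begin{aligned}\int_{\ell_1}^{\ell_2}(U-\widetilde U)&\le\int_{\ell_2-\kappa}^{\ell_2}U-\int_{\ell_1-\kappa}^{\ell_1}U+(C\sqrt\delta+o(1))\sqrt H\\&\le\big(\kappa+C\sqrt\delta+o(1)\big)|I|.\end{aligned} \tag{6}$$

**Step 3: A formula for the loss.** Fix $w$ and $s$, and write $\xi=\langle w,x\rangle$, $p=\Pr[\xi>s]$ and $p_Y=\Pr[\xi>s\mid Y]$. Then
$$U(\ell)-\widetilde U(\ell)=\mathbb E_w\int_{\mathbb R}\Big[\mathbb E_Y(1-p_Y)^{\lceil e^\ell\rceil}-(1-p)^{\lceil e^\ell\rceil}\Big]ds. \tag{7}$$
The integrand is nonnegative by Jensen's inequality. We may therefore restrict $w$, $s$ and $\ell$ when bounding it from below.

For $B>0$ and $\lambda\ge0$, define
$$\psi(\lambda)=\int_{-B}^B\big(e^{-\lambda e^u}-e^{-e^u}\big)\,du,\qquad\Lambda_0(y)=e^{\sigma y-\sigma^2/2}.$$
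The function $\psi$ is convex. Frullani's integral shows that $|\psi(\lambda)|\le|\log\lambda|$, and that $\psi(\lambda)\to-\log\lambda$ as $B\to\infty$. Hence $\mathbb E\psi(\Lambda_0(Z))\to\sigma^2/2$. Fix $B$ such that $\kappa':=\mathbb E\psi(\Lambda_0(Z))>\kappa$.

For $s\in I$, call $w$ *good* if
$$\big|\|w\|^2-d\big|\le d^{2/3},\qquad\mathbb E_x|\xi|\le H^{1/4},\qquad\ell_1+B\le\log(1/p)\le\ell_2-B .$$
This has probability $1-o(1)$, uniformly in $s$. The first two conditions follow from the Chebyshev and Markov inequalities. The lower bound on $\log(1/p)$ follows from $\mathbb E_wp\le e^{-s^2/2}=o(e^{-\ell_1})$. For the upper bound, note that if $p<e^{B-\ell_2}$, then $M(X_{\ell_2-\log H})\le s$ with conditional probability $1-o(1)$. By (5), such $w$ have probability $o(1)$.

For good $w$, restrict to $\ell=\log(1/p)+u$ with $|u|\le B$. We have $|(1-r)^{\lceil y\rceil}-e^{-ry}|\le2/y$ for $r\in[0,1]$ and $y\ge1$. So the integral over $\ell\in[\ell_1,\ell_2]$ of the bracket in (7) is at least
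$$\mathbb E_Y\psi(\Lambda)-o(1),\qquad\text{where }\Lambda=p_Y/p .$$

**Step 4: Low dimension forces a loss.** Fix a good $w$. Put $\tau=\sqrt t/\|w\|$ and
$$Y_1=\langle w,Y\rangle/\|w\|=\tau\xi+Z,$$
where $Z$ is independent of $\xi$. Goodness gives $\mathbb E|\tau\xi|=o(1)$. It also gives $\tau s\ge\sigma$, since $\tau^2s^2/2\ge t\ell_1/\|w\|^2$.

Let $g=\psi'\circ\Lambda_0$ and $h=\psi\circ\Lambda_0-\Lambda_0g$. The function $g$ is bounded and increasing, and $h$ is bounded and uniformly continuous. The tangent to $\psi$ at $\Lambda_0(Y_1)$ gives $\psi(\Lambda)\ge h(Y_1)+\Lambda g(Y_1)$. By Bayes' rule,
$$\mathbb E[\Lambda g(Y_1)]=\mathbb E[g(\tau\xi+Z)\mid\xi>s]\ge\mathbb Eg(\sigma+Z)=\mathbb E[\Lambda_0(Z)g(Z)].$$
Also $\mathbb Eh(Y_1)=\mathbb Eh(Z)+o(1)$. Adding these, $\mathbb E\psi(\Lambda)\ge\kappa'-o(1)$.

Integrating over good $w$ and over $s\in I$ gives
$$\int_{\ell_1}^{\ell_2}(U-\widetilde U)\ge(\kappa'-o(1))|I| .$$
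This contradicts (6) once $C\sqrt\delta<\kappa'-\kappa$. ∎

## A.3 Proof of Lemma 4.5

Let $\xi$ be one coordinate of a uniform point of $\mathbb S^{d-1}$. Its density is $p(u)\propto(1-u^2)^{(d-3)/2}$, and $\Pr[\xi>u]\le e^{-du^2/2}$ for $u\ge0$. Put $\rho=\sqrt{8H/d}=O(H^{-1/2})$. Call a list of unit vectors *incoherent* if its pairwise inner products lie in $[-\rho,\rho]$. A list of at most $N$ uniform points is incoherent with probability at least $1-N^{-2}$.

**Step 1: The mean.** We have $\omega_k=\mathbb E\|w\|\cdot\mathbb E\max_{i\le k}\xi_i$, where the $\xi_i$ are independent copies of $\xi$. Write $\xi_i=Z_i/\sqrt{Z_i^2+\chi_i}$, with independent $\chi_i\sim\chi^2_{d-1}$.

Select the index that maximizes $Z_i$, and call the maximum $Z^*$. If $Z^*\ge0$, Jensen's inequality bounds the conditional mean of the selected $\xi_i$ from below by
$$\frac{Z^*}{\sqrt{(Z^*)^2+d}}\ge\frac{Z^*-(Z^*)^3/(2d)}{\sqrt d}.$$
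The event $Z^*<0$ has probability $2^{-k}$, and $\mathbb E\|w\|\ge\sqrt{d-1}$. Thus $\omega_k\ge\mu_k-CL^3/d$ with $C$ absolute. Now $d\ge\log^2n\ge L^4/4$, and Lemma 4.1 applied to orthonormal vectors gives $\mu_k\ge b-C/b$. This proves the first claim of item 1.

Let $F$ be the distribution function of $\xi$, and let $\xi^*$ be the maximum of $k+1$ copies. Then
$$\omega_{k+1}-\omega_k=\mathbb E\|w\|\int F^k(1-F)=\frac{\mathbb E\|w\|}{k+1}\,\mathbb E\,\frac{1-F(\xi^*)}{p(\xi^*)} .$$
With probability $1-o(1)$ we have $\xi^*\le u_0:=(L+\sqrt L)/\sqrt d$. On $(-1,u_0+d^{-1/2}]$ we have $-(\log p)'\le(1+o(1))L\sqrt d$. Integrating $p$ over $[u,u+d^{-1/2}]$ gives $(1-F(u))/p(u)\ge(1-o(1))/(L\sqrt d)$ for $u\le u_0$. This completes item 1.

**Step 2: A certificate of width.** For a uniform list $x=(x_1,\dots,x_k)$, define
$$g_i=\mathbb E_w\big[w\,\mathbf 1\{x_i\text{ attains }M(x)\}\big].$$
Every list $y$ satisfies $W(y)\ge\sum_i\langle y_i,g_i\rangle$, with equality at $y=x$. By symmetry, $\mathbb E[g_1\mid x_1]=(\omega_k/k)x_1$.

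Deleting $x_j$ changes $g_1$ by $\mathbb E[w\mathbf 1_E]$, where $E$ is the event that $x_j$ has the largest projection and $x_1$ the second largest. If $\pi=\Pr[E]$, this vector has norm at most $\pi\sqrt{2\log(1/\pi)}\le1$, by Jensen's inequality applied to the Gaussian moment generating function.

Except with probability $k^2e^{-cd}\le k^{-4}$, all inner products within $x$ are at most $10^{-4}$. Assume this. On $E$, either both $x_1$ and $x_j$ project above $0.95L$, or none of the other points does. The first event has probability at most $k^{-1.8}$, by the tail bound for the sum of the two projections. By Slepian's inequality, the second has probability at most
$$\Pr[0.01Z\le-0.02L]+\Phi(0.98L)^{k-2}\le2k^{-4}.$$
So deleting $x_j$ changes $g_1$ by at most $k^{-7/4}$.

The Efron–Stein inequality, conditionally on $x_1$, now gives $\mathbb E\|g_1-(\omega_k/k)x_1\|^2\le2k^{-5/2}$. Hence the set
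$$\mathcal G=\Big\{x:\sum_i\|g_i-(\omega_k/k)x_i\|^2\le4k^{-3/2}\Big\}$$
has measure at least $1/2$.

**Step 3: No subset is too narrow.** Suppose a list $y$ of unit vectors is within distance $R$ of some $x\in\mathcal G$. Since $\langle y_i,x_i\rangle=1-\|y_i-x_i\|^2/2$, the certificate for $x$ gives
$$W(y)\ge\omega_k\Big(1-\frac{R^2}{2k}\Big)-2k^{-1/4}. \tag{8}$$
Take $R^2=2k\log(e^2N/k)/(d-2)$. By (F2), a uniform list violates (8) with probability at most $(e^2N/k)^{-k}$. There are at most $(eN/k)^k$ subsets of size $k$, so the total failure probability is at most $\sum_{k\ge\exp(H^{1/5})}e^{-k}=o(1)$. Since $\omega_k\le L$, (8) gives the lower bound in item 2.

**Step 4: No subset is too wide.** We show that every incoherent list $y$ has $W(y)\le\omega_k+o(1/L)$. Put $\theta=H^{1/10}/\log k$, and add independent Gaussian noise:
$$\widetilde M(y)=\max_i\big(\sqrt{1-\theta}\,\langle w,y_i\rangle+\sqrt\theta\,Z_i\big).$$
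For an incoherent list, this multiplies the variance of each increment by a factor in $[1-2\theta\rho,1+2\theta\rho]$. By Sudakov–Fernique,
$$|\mathbb E\widetilde M(y)-W(y)|\le2\theta\rho L=o(1/L). \tag{9}$$
In particular, averaging over a uniform list $x$ gives $\mathbb E\widetilde M(x)=\omega_k+o(1/L)$.

Fix $s>0$. Let $q_i$ be the probability, given $w$, that the $i$th term of $\widetilde M(y)$ exceeds $s$. By rotation invariance, $\bar q=\mathbb E[q_i\mid\|w\|]$ does not depend on $y_i$. Jensen's inequality, conditionally on $\|w\|$, gives
$$\Pr[\widetilde M(x)\le s]=\mathbb E(1-\bar q)^k\le\mathbb Ee^{-\sum_iq_i}\le\Pr[\widetilde M(y)\le s]+\sum_i\mathbb Eq_i^2 .$$
Here $\mathbb Eq_i^2$ is the probability that two standard normals with correlation $1-\theta$ both exceed $s$. It is at most $e^{-s^2/2-\theta s^2/4}$.

Put $s_0=b-H^{1/20}/b$. The integral of $\sum_i\mathbb Eq_i^2$ over $s\ge s_0$ is at most $CL\exp(H^{1/20}-H^{1/10}/3)=o(1/L)$. Therefore
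$$\mathbb E\widetilde M(y)\le\mathbb E\widetilde M(x)+\mathbb E\big(s_0-\widetilde M(x)\big)_++o(1/L).$$
Except with probability $N^{-2}+e^{-k}$, the list $x$ is incoherent and satisfies (8). The conditional mean of $\widetilde M(x)$ is then at least $b-C/b$. Lemma 4.1, applied in $\mathbb R^{d+k}$, shows that these lists contribute $o(1/L)$ to the middle term. The other lists contribute at most $(b+1)(N^{-2}+e^{-k})=o(1/L)$. Now (9) finishes the proof. ∎

## A.4 Proof of Theorem 4.6(b)

Assume the centers are incoherent and satisfy Lemma 4.5. Let $W^-(k)$ and $W^+(k)$ be the least and greatest widths of $k$ centers. Both are nondecreasing in $k$. The constants in this proof are absolute.

**Step 1: Gaps.** Let $k\ge2$ and $k'=\lfloor Kk\rfloor+1\le n$. If $\log k<H^{1/5}$, Sudakov–Fernique gives $W^\pm(j)=\mu_j+o(1/L_k)$ for $j\le2k$, and (F3) applies. Otherwise, use Lemma 4.5 and the bound $\log k'\log(N/k')\le a(1-a)H^2$ to get
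$$L_k\big(W^-(k')-W^+(k)\big)\ge\log K-\frac{\log K}{1+\gamma}-o(1).$$
In both cases, with $\Delta_k=c_1\gamma\varepsilon/L_k$ for a small constant $c_1$,
$$W^-(j)-W^+(k)>2\Delta_k\qquad\text{whenever }Kk<j\le n. \tag{10}$$

**Step 2: Concentration.** The same estimates give $W^-(k)\ge b_k-C/b_k$ for $k\ge7$. By Lemma 4.1, each set $A$ of $k$ centers has $\|M(A)-W(A)\|_{\psi_1}\le C/L_k$. For $2\le k<7$ this bound is immediate.

Let $A$ be the set of centers of the stream $X$. Then $|M(X)-M(A)|$ is at most the maximum in (2). That maximum is a seminorm of $w$, so its $\psi_1$ norm is at most a constant times its mean. If the constant in (2) is small, it follows that
$$|W(X)-W(A)|\le\Delta_k/2,\qquad\|M(X)-W(X)\|_{\psi_1}\le C/L_k .$$
For the stated $m$, Bernstein's inequality gives $|S(X)-W(A)|\le\Delta_k$ with probability at least $1-\delta$.

**Step 3: The readout.** Let $f(s)$ be the largest $j\in\{2,\dots,n\}$ with $W^-(j)-\Delta_j\le s$, or $2$ if there is none. This function is nondecreasing. On the event of Step 2, the value $j=k$ qualifies, and by (10) no $j>Kk$ does. ∎

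## A.5 Proof of Theorem 4.8

We may assume $\gamma\le\alpha$. Let the encoder be $(\varepsilon,\delta)$-countable with $\delta\le1/8$. Put $\beta=\alpha/10$, $k=\lceil N^{\gamma/10}\rceil$ and $N'=\lceil N^{\gamma/2}\rceil$. Normalize by applying Lemma 4.4 to one view of every object. By item 2 and (1),
$$\text{any ball containing views of }2k\text{ objects has squared radius at least }1-C_1/H. \tag{11}$$

**Step 1: Few objects have long views.** Suppose $N'$ objects have a view with $\|x\|^2>1+C_2/H$. Apply Lemma 4.4 to these views. It gives a ball with some center $v$ and radius $r$ that contains at least $2k$ of them. It also gives a set $A'$ of at most $k$ views with $\mathbb E|M(A'-v)-rb|\le Cr/b$.

By (11), $r\ge1-C/H$. Item 2 for the new ball, applied to $2k$ points of the original unit ball, gives $r\le1+C/H$. Hence $\mathbb E|M(A'-v)-b|\le C/b$.

Let $A_k$ be the set from the original normalization. The variable $M\big((A_k\cup A')-v/2\big)$ is within $C/b$ of $b+\frac12|\langle w,v\rangle|$ in mean. Apply (3), comparing with $4k$ points of the unit ball. This gives
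$$b+4/b\ge b+\|v\|/15-C/b,$$
so $\|v\|^2\le C/H$. None of these constants depends on $C_2$.

By the parallelogram law, every long view in the new ball satisfies
$$\|x-2v\|^2=2\|x-v\|^2+2\|v\|^2-\|x\|^2\le1-(C_2-C)/H .$$
For large $C_2$ this contradicts (11).

**Step 2: Parts (a) and (c).** Remove the fewer than $N'$ objects with long views. Divide all vectors by $\sqrt{1+C_2/H}$, so that the remaining views lie in the unit ball. Item 1 of Lemma 4.4 persists with a larger constant. So do its consequences, items 2–4 and (11).

By (11), fewer than $2k$ objects have a view of squared norm below $1-2C_1/H$. Removing them gives (a). If $\|x\|\le1$ and $\langle x,e\rangle\ge u>0$, then $\|x-ue\|^2\le1-u^2$. Taking $u^2=2C_1/H$ and applying (11) to both $e$ and $-e$ gives (c).

**Step 3: Few objects have distant views.** Suppose $N'$ remaining objects each have two views at squared distance at least $C_3/H$. Let $\nu$ choose one of these objects uniformly, and then one of its two views uniformly. A sample of size at most $2k$ has distinct objects with probability $1-N^{-c}$.

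Thus (5) holds for $\ell\in[\gamma H/20,\gamma H/10]$. By telescoping, some $\ell$ has both $\ell$ and $\ell-1/5$ in this interval and satisfies
$$U(\ell)-U(\ell-1/5)\ge c_2/\sqrt H. \tag{12}$$
Put $j=\lceil e^\ell/2\rceil$, and let $X$ contain both views of $j$ independently chosen objects. Since $K<2e^{-1/5}<2$, the stream $X_{\ell-1/5}$ is $j$-full with probability $1-N^{-c}$. Item 4 gives
$$\mathbb EW(X)\le U(\ell-1/5)+(C\sqrt\delta+o(1))/\sqrt H. \tag{13}$$

We show that $X$ is nevertheless almost as wide as $2j$ independent views. For fixed $w$ and $s$, let $p=\Pr_{x\sim\nu}[\langle w,x\rangle>s]$. Let $q$ be the probability that both views of a random object project above $s$. Since $2j\ge\lceil e^\ell\rceil$, every $s_0$ satisfies
$$\begin{aligned}U(\ell)-\mathbb EW(X)&\le\mathbb E_w\int_{\mathbb R}\big[(1-2p+q)^j-(1-p)^{2j}\big]ds\\&\le\mathbb E(s_0-M(X))_++j\int_{s_0}^\infty\mathbb E_wq\,ds .\end{aligned}$$
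Take $s_0=b'-B/b'$, where $b'=b_{\lceil j/2\rceil}$ and $B$ is a constant. With probability $1-N^{-c}$, keeping one view of each object of $X$ gives a $\lceil j/2\rceil$-full stream. By item 3, the first term is at most $(Ce^{-cB}+o(1))/\sqrt H$.

The midpoint of each pair of views has squared norm at most $1-u$, where $u=C_3/(4H)$. Hence
$$\mathbb E_wq\le\bar\Phi\big(s/\sqrt{1-u}\big)\le\bar\Phi(s)e^{-us^2/2}.$$
Since $j\bar\Phi(s_0)\le Ce^B$ and $s_0^2\ge cH$, the second term is at most $Ce^{B-cC_3}/\sqrt H$.

Combining these bounds with (12) and (13),
$$c_2\le Ce^{-cB}+Ce^{B-cC_3}+C\sqrt\delta+o(1).$$
Choose $B$ large, then $C_3$ large, and $\delta$ small, to get a contradiction. Removing fewer than $N'$ further objects therefore gives (b). In total we removed at most $2N'+2k\le N^\gamma$ objects. ∎

## A.6 Proof of Proposition 4.10

Take the centers of Theorem 4.6(b), with slack $1/2$, and a unit vector $e_0$ orthogonal to all of them. Give object $i$ the two views
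$$\sqrt{1-u^2}\,x_i\pm ue_0,\qquad u=c/\sqrt H .$$
The left side of (2) is at most $u+u^2\sqrt{2\log(2n)}$. For small $c$, the encoder is therefore $(\varepsilon,\delta)$-countable for every $\delta>0$.

By incoherence, views of different objects are at distance $\sqrt2+o(1)$. Conclusions (a) and (c) make most such distances $\sqrt2+o(1)$ after normalization as well. The rescaling factor must therefore be $1+o(1)$. The two views of each object are at squared distance $4u^2=\Theta(1/H)$, so the rate in (b) is optimal.

Since the centers lie in dimension $\Theta(H^2)$, the density of $\xi$ gives $\Pr[\xi\ge c'/\sqrt H]\ge N^{-(1-\gamma)/4}$ for a small constant $c'$. Apply a Chernoff bound and a union bound. With probability $1-o(1)$, every center has inner product at least $c'/\sqrt H$ with $N^{(1+\gamma)/2}$ other centers, and at most $-c'/\sqrt H$ with as many. The squared distances from a view to these two groups differ by $\Omega(1/\sqrt H)$.

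If (a) held together with an $o(1/\sqrt H)$ bound in (c), the squared distances from a retained view to the views of all but $2N^\gamma$ objects would equal $2+o(1/\sqrt H)$. This is a contradiction. ∎
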